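# Variational preferences that select expected utility portfolios: a characterization beyond HARA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černý, Maccheroni, Marinacci and Rustichini (2012) showed that power divergence preferences and expected HARA utility select the same mix of risky assets. We consider arbitrage-free markets with finitely many bounded returns on a nonatomic probability space. For each normalized concave utility in their class that satisfies the Inada conditions, we characterize all variational preferences that select the expected utility mix in every market. When the utility is twice continuously differentiable and its absolute or relative risk aversion is bounded above, we construct such preferences explicitly. The resulting formulas for value and leverage contain the HARA formulas as a special case. Among divergence preferences generated by the same class of utilities, the property holds only in the HARA case. For other divergences, under a two-sided bound on the kernel, the value formula becomes a pair of inequalities.

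*Keywords:* optimal portfolio; variational preferences; divergence preferences; HARA utility; generalized Sharpe ratio

## 1. Introduction

Monotone mean–variance portfolios (Maccheroni et al., 2009) can be computed by maximizing an expected utility and then adjusting the leverage. This paper asks which other variational preferences, in the sense of Maccheroni et al. (2006), allow such a reduction.

The starting point is Theorem 1 of Černý et al. (2012), henceforth CMMR. Let $u_\kappa$ be the monotone HARA utility with risk tolerance $1+\kappa x$, so that $\kappa=1/\gamma$ in their notation. Take an arbitrage-free market with bounded returns. Write $\hat F,\hat\alpha$ for the optimal value and portfolio under expected utility, and $\hat\Phi,\hat\beta$ for those under the conjugate power divergence preference. CMMR prove that

$$\hat\Phi=\psi_\kappa(\hat F),\qquad \hat\beta=\bigl(1+(\kappa-1)\hat F\bigr)^{\kappa}\hat\alpha, \tag{1.1}$$

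where

$$\psi_\kappa(k)=\int_0^k\bigl(1+(\kappa-1)v\bigr)^{\kappa-1}dv .$$

Their proof uses the self-similarity of HARA utility.

A classical computation suggests that self-similarity is not essential. If $\mathrm{SR}^+$ is the positive part of the Sharpe ratio and $Y$ is not constant, then

$$E(Y)-\tfrac12\operatorname{Var}(Y)=\inf_{x\in\mathbb R}\Bigl\{x+\tfrac12\,\mathrm{SR}^+(Y-x)^2\Bigr\}. \tag{1.2}$$

Now $\mathrm{SR}^+(Y)$ is an increasing function of the best expected quadratic utility attainable from nonnegative multiples of $Y$. The right-hand side of (1.2) therefore has a counterpart for any utility $u$. We use it to obtain four results for the utility class $\mathcal U$ defined in Section 2. The first three concern finitely many bounded returns on a nonatomic space.

1. A variational preference selects the expected utility mix in every market if and only if it has this form and meets a one-dimensional convexity condition (Theorem 1).
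2. If $u$ is smooth and its risk aversion is bounded above, the condition can be met explicitly, and both formulas in (1.1) extend as exact identities (Theorem 2).
3. A divergence preference has the property only in the HARA case, even if $u$ may be chosen freely in $\mathcal U$ (Theorem 3).
4. For divergences whose kernel obeys a two-sided differential inequality, the value formula in (1.1) becomes a two-sided estimate (Theorem 4).

Later work on CMMR has mainly enlarged the class of markets. Černý (2020) proves (1.1) for $\kappa=-1$ in semimartingale models, and Černý et al. (2026a, Proposition 2.3) do so for any cone of strategies. Černý et al. (2026b) extend the representation of Ben-Tal and Teboulle (2007) to general kernels and unbounded payoffs. They also note that, without further assumptions, the divergence value can be infinite while the certainty equivalent of maximal expected utility is finite. To our knowledge, neither an exact extension of (1.1) beyond HARA nor a converse was previously available.

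Several ingredients come from elsewhere. Maximal expected utility along a ray underlies the generalized Sharpe ratios of Černý (2003). Passing from such an index to a family of coherent risk measures is a standard device; see Klöppel and Schweizer (2007) and Cherny and Madan (2009). Combining the family with a penalty on the level follows the pattern of adjusted expected shortfall (Burzoni et al., 2022). Theorem 3 is in the tradition of Cass and Stiglitz (1970). They compare one smooth utility across all wealth levels, whereas here each market supplies a single comparison of two possibly different, nonsmooth functions. On the dual side, power divergences are known to have scale-invariant minimal martingale measures (Cawston and Vostrikova, 2011).

## 2. Main results

Fix a nonatomic probability space $(\Omega,\mathcal F,P)$. A *market* is a vector $X\in L^\infty(P)^n$ of excess returns, for any $n$, such that $\alpha X\ge0$ implies $\alpha X=0$.

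Let $\mathcal U$ be the set of concave, nondecreasing, upper semicontinuous $u:\mathbb R\to[-\infty,\infty)$ such that

- $u(0)=0$ and $1\in\partial u(0)$;
- $u'_+(x)>1>u'_+(x')>0$ for some $x<0<x'$ in $\operatorname{dom}u$;
- $u'(\infty)=0$ and $u'(-\infty)=\infty$, where the latter holds by convention if $\operatorname{dom}u\ne\mathbb R$.

This is the class for which CMMR establish existence of optimal divergence portfolios. It allows kinks, linear pieces and satiation. We write $u(\infty)=\sup u$.

The class contains every $u_\kappa$, $\kappa\in\mathbb R$. Here $u_\kappa(0)=0$ and $u_\kappa'(x)=(1+\kappa x)^{-1/\kappa}$ on $\{1+\kappa x>0\}$, read as $e^{-x}$ if $\kappa=0$. Beyond this interval $u_\kappa$ is constant if $\kappa<0$ and equals $-\infty$ if $\kappa>0$, with the endpoint value fixed by upper semicontinuity.

A *variational preference* is a concave, monotone $V:L^\infty\to\mathbb R$ with $V(0)=0$ and $V(Y+x)=V(Y)+x$ for $x\in\mathbb R$. For $f\in\mathcal U$ with kernel $g(z)=\sup_x\{f(x)-xz\}$, the *divergence preference* is

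$$\Phi_f(Y)=\inf_{Z\in L^1_+,\ E(Z)=1}E\bigl(ZY+g(Z)\bigr).$$

Given $u\in\mathcal U$, put

$$F(Y)=E(u(Y)),\qquad A(Y)=\sup_{t\ge0}F(tY),$$

$$\hat F_X=\max_\alpha F(\alpha X),\qquad \hat V_X=\sup_\beta V(\beta X).$$

For nondecreasing $\psi:[0,u(\infty))\to[0,\infty)$ with $\psi(0)=0$, the counterpart of (1.2) is

$$V_{u,\psi}(Y)=\inf_{x>\operatorname{ess\,inf}Y}\bigl\{x+\psi(A(Y-x))\bigr\}. \tag{2.1}$$

This is always a variational preference (Lemma 7). Call $\psi$ *admissible* if, in addition, $x\mapsto\psi(A(Y+x))$ is convex on $(-\infty,-\operatorname{ess\,inf}Y)$ for every $Y\in L^\infty$.

**Theorem 1.** *Let $u\in\mathcal U$ and let $V$ be a variational preference. The following are equivalent.*

(a) *In every market, each $F$-optimal portfolio has a nonnegative multiple that is $V$-optimal.*

(b) *There is $\psi:[0,u(\infty))\to\mathbb R$ such that $\hat V_X=\psi(\hat F_X)$ in every market.*

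(c) *$V=V_{u,\psi}$ for an admissible $\psi$.*

*The functions $\psi$ in* (b) *and* (c) *coincide.*

The function $\psi=0$ is always admissible, but it gives $V=\operatorname{ess\,inf}$, an investor who never takes risk. Strictly increasing admissible functions exist under the following condition.

**Condition (R).** There are $s\in\mathbb R$ and $R>0$ such that $I=\{x:1+sx>0\}$ is the largest open interval on which $u$ is finite and strictly increasing, $u\in C^2(I)$, and

$$-(1+sx)\,u''(x)\le R\,u'(x),\qquad x\in I.$$

For $s=0$ this bounds absolute risk aversion. For $s>0$ it bounds relative risk aversion, with wealth measured from $-1/s$. The case $s<0$ covers utilities with a bliss point. Define

$$p(x)=(1+sx)u'(x)\ \text{ on } I,\qquad p=0\ \text{ elsewhere},\qquad m_0(k)=\sup_{x>0}\frac{u(x)-k}{x}.$$

The function $m_0$ is positive, finite, convex and lower semicontinuous on $[0,u(\infty))$, and hence continuous there.

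**Theorem 2.** *Let $u\in\mathcal U$ satisfy* (R).

(i) *In each market, $\hat y_X=E(p(\alpha X))$ is finite and is the same for all $F$-optimal $\alpha$. Moreover, $\hat y_X\ge m_0(\hat F_X)$.*

(ii) *Let $m$ be a positive function with $\hat y_X\ge m(\hat F_X)$ in every market, for instance $m=m_0$. Let $\psi\in C^2([0,u(\infty)))$ satisfy*

$$\psi(0)=0,\qquad \psi'>0,\qquad m\,\psi''\ge(R-2s)^+\psi'. \tag{2.2}$$

*Then $\psi$ is admissible. For $V=V_{u,\psi}$ and every market,*

$$\hat V_X=\psi(\hat F_X),\qquad \operatorname*{arg\,max}_\beta V(\beta X)=\psi'(\hat F_X)\,\hat y_X\,\operatorname*{arg\,max}_\alpha F(\alpha X). \tag{2.3}$$

One solution of (2.2) is given by $\psi'(k)=\exp\bigl((R-2s)^+\int_0^k dv/m_0(v)\bigr)$. If $R\le2s$, that is, if relative risk aversion is at most two, this is simply $\psi(k)=k$. The same threshold governs convexity of indirect utility in prices in demand theory (see Quah, 2000).

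For $u=u_\kappa$ take $s=\kappa$ and $R=1$. Then $p=1+(\kappa-1)u$ on $\operatorname{dom}u$, so $\hat y_X=m(\hat F_X)$ with $m(k)=1+(\kappa-1)k$. The function $\psi_\kappa$ satisfies (2.2) because $(\kappa-1)^2\ge(1-2\kappa)^+$, and (2.3) becomes (1.1). By Theorem 1 and the value formula in (1.1), $V_{u_\kappa,\psi_\kappa}$ is the power divergence preference $\Phi_{u_\kappa}$.

Up to scale, no other $\Phi_f$ arises in this way.

**Theorem 3.** *Let $u,f\in\mathcal U$. The following are equivalent.*

(a) *The pair $u$, $V=\Phi_f$ satisfies the conditions of Theorem 1.*

(b) *In every market with two risky assets and at most five states, some $F$-optimal portfolio and some $\Phi_f$-optimal portfolio are linearly dependent.*

(c) *$u(x)=\sigma u_\kappa(x/\sigma)$ and $f(x)=\tau u_\kappa(x/\tau)$ for some $\kappa\in\mathbb R$ and $\sigma,\tau>0$.*

For other divergences we obtain bounds, and here payoffs may be unbounded. Take $u=f$ and set $F(Y)=-\infty$ when $f(Y)^-\notin L^1$. Following Černý et al. (2026b), extend $\Phi_f$ by $\Phi_f(Y)=\sup_\eta\{\eta+F(Y-\eta)\}$. Set $\psi_\kappa(k)=\infty$ when $1+(\kappa-1)k\le0$.

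**Theorem 4.** *Let $u=f\in\mathcal U$. Suppose that, for some real $a\le b$,*

$$a\,g(z)\le z-1+g(z)-zg'(z)\le b\,g(z)\quad\text{for almost all } z>0. \tag{2.4}$$

*Let $\mathcal C$ be a nonempty set of real random variables, closed under multiplication by nonnegative scalars, with $k=\sup_{\mathcal C}F<f(\infty)$. Let $\kappa_*$ be the point of $[a,b]$ nearest to $1$. Then $1+(\kappa_*-1)k>0$ and*

$$\psi_{\kappa_*}(k)\le\sup_{\mathcal C}\Phi_f\le\max\{\psi_a(k),\psi_b(k)\}. \tag{2.5}$$

*If $W\in\mathcal C$ attains $k$, then $\Phi_f\bigl((1+(\kappa_*-1)k)^{\kappa_*}W\bigr)\ge\psi_{\kappa_*}(k)$.*

To interpret (2.4), suppose $g\in C^3$, $g''>0$ and $g''(1)=1$. The middle term and $g$ both vanish at $1$, together with their first derivatives. The ratio of their second derivatives is the slope of the risk tolerance $-f'/f''$ at $x=-g'(z)$. Hence (2.4) holds whenever this slope stays in $[a,b]$. For $f=u_\kappa$ we may take $a=b=\kappa$, and the two bounds meet. Proposition 11 addresses sharpness for a fixed non-HARA $f$.

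## 3. Numerical example

Average the $\chi^2$ and reverse entropy kernels:

$$g(z)=\tfrac14(z-1)^2+\tfrac12(z-1-\ln z).$$

The conjugate utility $u=f$ has $f'(x)=\sqrt{1+x^2}-x$ and belongs to the SAHARA family of Chen et al. (2011). Its risk tolerance is $\sqrt{1+x^2}$. Thus (R) holds with $s=0$ and $R=1$, and (2.4) holds with $[a,b]=[-1,1]$.

In any market, let $W$ be the $F$-optimal payoff and put $Z=f'(W)/\hat y_X$. Then $2W=(\hat y_XZ)^{-1}-\hat y_XZ$. The first-order condition $E(ZW)=0$ gives

$$\hat y_X=E(Z^2)^{-1/2},\qquad \hat F_X=-\tfrac12\ln\hat y_X-\tfrac12E(\ln Z).$$

Since $E(\ln Z)\le0$, Theorem 2 applies with $m(k)=e^{-2k}$ and $\psi'(k)=\exp((e^{2k}-1)/2)$.

Take three equally likely states with pricing density $Z=(z_1,z_2,z_3)=(1-\delta,1,1+\delta)$. Asset $i\in\{1,2\}$ pays $1$ in state $i$, $-z_i/z_3$ in state $3$, and nothing in the remaining state. The $\Phi_f$-optimal payoff is $E(Zg'(Z))-g'(Z)$, with value $\hat\Phi=E(g(Z))$.

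**Table 1.** Values and portfolios for a non-HARA divergence.

| $\delta$ | $\hat F$ | $\hat\Phi$ | $\psi_{-1}(\hat F)$ | $\hat\alpha_1/\hat\alpha_2$ for $F$ | $\hat\beta_1/\hat\beta_2$ for $\Phi_f$ | $\psi'(\hat F)\hat y$ |
|---|---|---|---|---|---|---|
| 0.25 | 0.0210 | 0.0212 | 0.0219 | 15.33 | 15 | 1.001 |
| 0.50 | 0.0865 | 0.0896 | 0.1046 | 11 | 10 | 1.017 |
| 0.75 | 0.2174 | 0.2315 | 0.3846 | 14 | 11 | 1.120 |

The table illustrates three points:

1. the divergence investor and the expected utility investor hold different mixes;
2. their values nevertheless satisfy $\hat F\le\hat\Phi\le\psi_{-1}(\hat F)$;
3. the investor with preference $V_{u,\psi}$ holds the expected utility portfolio, scaled by the last column.

## 4. Auxiliary results in the general framework

### 4.1. Results from earlier work

Besides (1.1), we use the following facts.

**Theorem 5** (CMMR, Theorems 7 and 14 and Proposition 8). *Let $u,f\in\mathcal U$.*

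(i) *$\Phi_f$ is a variational preference, and $\Phi_f(Y)=\max_\eta\{\eta+E(f(Y-\eta))\}$ on $L^\infty$.*

(ii) *In every market both $F$ and $\Phi_f$ have optimal portfolios, and $0\le\hat F_X<u(\infty)$.*

(iii) *If $Y\in L^\infty$ and $P(Y<0)>0$, then $F(tY)\to-\infty$ as $t\to\infty$.*

We also use standard conjugacy (Rockafellar, 1970). The kernel $g$ of $f\in\mathcal U$ is finite, convex and nonnegative on $(0,\infty)$. It satisfies $g(1)=0$, $g(0+)=f(\infty)>0$ and $g(\infty)=\infty$. Moreover, $f(x)=\inf_{z>0}\{g(z)+xz\}$, and $f(x)=g(z)+xz$ exactly when $-x\in\partial g(z)$.

### 4.2. Preferences

Fix $u\in\mathcal U$ and put

$$\mathcal O=\{Y\in L^\infty:\operatorname{ess\,inf}Y<0\},\qquad T(Y)=\operatorname*{arg\,max}_{t\ge0}F(tY).$$

The index $A$ is nonnegative, monotone and invariant under positive scaling. Since $u(x)\le x$, it vanishes when $E(Y)\le0$.

**Lemma 6.** *Let $Y\in\mathcal O$.*

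(i) *$T(Y)$ is a nonempty compact interval, and $A(Y)<u(\infty)$.*

(ii) *If $x_j\to0$, then $A(Y+x_j)\to A(Y)$. Any sequence $t_j\in T(Y+x_j)$ is bounded and has its limit points in $T(Y)$.*

(iii) *If $A(Y)>0$, then $A(Y+x)>A(Y)$ for all $x>0$.*

(iv) *For each $k\in[0,A(Y))$ there is $x>0$ with $A(Y-x)=k$. Moreover, $A(\mathcal O)=[0,u(\infty))$.*

For $k\in[0,u(\infty))$ define $\rho_k(Y)=\inf\{x\in\mathbb R:A(Y-x)\le k\}$.

**Lemma 7.** *Each $\rho_k$ is a variational preference, and so is $V_{u,\psi}=\inf_k\{\rho_k+\psi(k)\}$. For $Y\in\mathcal O$ and $k>0$, we have $\rho_k(Y)=0$ if and only if $A(Y)=k$.*

A variational preference can be recovered from its maxima along rays.

**Lemma 8.** *Let $V$ be a variational preference and put $B(Y)=\sup_{c\ge0}V(cY)$. Then $B$ is nonnegative and monotone, $x\mapsto B(Y+x)$ is convex, and*

$$V(Y)=\inf_{x>\operatorname{ess\,inf}Y}\{x+B(Y-x)\}.$$

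*If $B$ is finite on $\mathcal O$, it is locally Lipschitz there.*

### 4.3. Portfolio selection problems

Two inequalities take the place of HARA self-similarity. Write $\ell_\kappa(t)=\int_0^te^{\kappa v}dv$, and note that $e^{\kappa t}\ell_{-\kappa}(t)=\ell_\kappa(t)$.

**Lemma 9.** *Under* (R), *for all $x\in\operatorname{dom}u$ and $t\in\mathbb R$,*

$$u\bigl(e^{st}x+\ell_s(t)\bigr)\ge u(x)+p(x)\,\ell_{s-R}(t).$$

**Lemma 10.** *Assume* (2.4). *Let either $\kappa=a$ and $t\ge0$, or $\kappa=b$ and $t\le0$. Then, for all $x\in\mathbb R$,*

$$f\bigl(e^{\kappa t}x+\ell_\kappa(t)\bigr)\ge e^{(\kappa-1)t}f(x)+\ell_{\kappa-1}(t).$$

The constants in (2.4) can be detected in two-state markets.

**Proposition 11.** *Let $u=f\in\mathcal U$ satisfy* (2.4), *and let $g$ be differentiable at $z\ne1$. Then $g(z)>0$. Put $\kappa(z)=(z-1+g(z)-zg'(z))/g(z)$. There is a sequence of two-state markets along which $\hat F\to0$ and*

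$$2(\hat\Phi-\hat F)/\hat F^2\to(1-\kappa(z))^2 .$$

Observe that $\psi_\kappa(k)=k+\frac12(1-\kappa)^2k^2+O(k^3)$. Suppose $a,b$ are the best constants in (2.4) for a given $f$, and $1\notin(a,b)$. Then (2.5) becomes false for that $f$ if $[a,b]$ is replaced by a proper closed subinterval.

## 5. Final remarks

The link found by CMMR has two parts. The first is that a variational investor can share the expected utility mix, with explicit value and leverage. This holds for every $u\in\mathcal U$ satisfying (R). The second is that the investor's penalty is a divergence, and within $\mathcal U$ this singles out HARA.

The penalty of $V_{u,\psi}$ has a simple meaning when $\psi$ is admissible. On a finite partition, the minimal penalty of a strictly positive model $Q$ is the optimal value in the complete market priced by $Q$. By Theorem 1, this is $\psi$ applied to the best expected utility available at those prices.

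Two limits of the analysis remain. Theorems 1–3 are proved for bounded returns and finitely many assets, so they do not replace the semimartingale existence results cited in Section 1. Also, Condition (R) is sufficient for a strictly increasing admissible $\psi$ to exist, but we do not claim that it is necessary.

## Appendix. Proofs and related analysis

**Proof of Lemma 6.** (i) Choose $\varepsilon>0$ with $Y+\varepsilon\in\mathcal O$. By Theorem 5(iii) and monotonicity, there is $\bar t$ such that $F(t(Y+x))<0$ for $t>\bar t$ and $x\le\varepsilon$. By Fatou's lemma, $(t,x)\mapsto F(t(Y+x))$ is upper semicontinuous. It is concave in $t$, so $T(Y)$ is a nonempty compact interval. For $t\in T(Y)$,

$$A(Y)\le P(Y\ge0)\,u(t\|Y\|_\infty)<u(\infty).$$

(ii) Eventually $t_j\le\bar t$. Along a subsequence with $t_j\to t$, we have $\limsup A(Y+x_j)\le F(tY)\le A(Y)$. Conversely, for $t^*\in T(Y)$ and $\lambda\in(0,1)$, concavity gives

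$$A(Y+x)\ge F(\lambda t^*(Y+x))\ge\lambda A(Y)+(1-\lambda)\,u\Bigl(\frac{\lambda t^*x}{1-\lambda}\Bigr).$$

Let $x\to0$ and then $\lambda\to1$. This proves the convergence, and hence also $t\in T(Y)$.

(iii) Take $t\in T(Y)$, which is positive. Then $u(tY)$ is integrable, and $u(tY+tx)\ge u(tY)$ with strict inequality on $\{Y<0\}$.

(iv) The first claim follows from (ii), since $A(Y-x)=0$ for large $x$. Given $k<u(\infty)$, choose $M,\varepsilon>0$ with $u(M)>k$ and $u(-\varepsilon)>-\infty$. Let $G$ take values in $[-\varepsilon,-\varepsilon/2]$ on an event of small positive probability, and equal $M$ elsewhere. Then $G\in\mathcal O$ and $A(G)\ge F(G)>k$. Apply the first claim to $G$. □

**Proof of Lemma 7.** We have $A(Y-x)=u(\infty)$ for $x<\operatorname{ess\,inf}Y$, and $A(Y-x)=0$ for $x\ge E(Y)$. Hence $\operatorname{ess\,inf}Y\le\rho_k(Y)\le E(Y)$. Monotonicity and translation invariance are clear.

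The set $\{A>k\}$ consists of the positive multiples of the convex set $\{F>k\}$, so it is convex. It contains $Y-x$ for $x<\rho_k(Y)$, and does not contain it for $x>\rho_k(Y)$. Therefore $\rho_k$ is concave.

If $x>\operatorname{ess\,inf}Y$ and $k=A(Y-x)$, then $\rho_k(Y)\le x$. If $x>\rho_k(Y)$, then $x>\operatorname{ess\,inf}Y$ and $\psi(A(Y-x))\le\psi(k)$. These two observations give $V_{u,\psi}=\inf_k\{\rho_k+\psi(k)\}$. This is a variational preference because $\inf\psi=0$. The last claim follows from Lemma 6(ii) and (iii). □

**Proof of Lemma 8.** Nonnegativity and monotonicity are clear. The identity $B(Y+x)=\sup_{c\ge0}\{V(cY)+cx\}$ gives convexity, and also

$$x+B(Y-x)=\sup_{c\ge0}\{V(cY)+(1-c)x\}\ge V(Y).$$

Equality holds when $x$ is a supergradient $x_0$ of $c\mapsto V(cY)$ at $c=1$. Since $V(cY)\ge c\operatorname{ess\,inf}Y$ for all $c\ge0$, we have $x_0\ge\operatorname{ess\,inf}Y$. For $x>x_0$, monotonicity gives $x+B(Y-x)\le V(Y)+x-x_0$. This proves the formula.

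Suppose $B$ is finite on $\mathcal O$ and $Y+3\varepsilon\in\mathcal O$. Let $Y',Y''$ lie within $\varepsilon$ of $Y$, and put $\delta=\|Y'-Y''\|_\infty\le2\varepsilon$. Monotonicity, convexity and $B\ge0$ give

$$B(Y'')\le B(Y'+\delta)\le B(Y')+\frac{\delta}{2\varepsilon}B(Y+3\varepsilon).\qquad\square$$

**Proof of Theorem 1.** *(c) implies (a) and (b).* A nonzero payoff $\beta X$ lies in $\mathcal O$. Taking $x=0$ in (2.1) gives

$$V(\beta X)\le\psi(A(\beta X))\le\psi(\hat F_X), \tag{A.1}$$

and this also holds if $\beta X=0$.

For $W\in\mathcal O$, put $K_W(\xi)=\psi(A(W+\xi))$ on $\xi<-\operatorname{ess\,inf}W$. For $c>0$, substituting $x=-c\xi$ in (2.1) gives $V(cW)=\inf_\xi\{K_W(\xi)-c\xi\}$. Consequently,

$$V(cW)=\psi(A(W))\iff c\in\partial K_W(0). \tag{A.2}$$

Let $W=\alpha X$ be $F$-optimal, so that $A(W)=\hat F_X$. If $\psi(\hat F_X)=0$, the zero portfolio attains the bound in (A.1). Otherwise $W\in\mathcal O$, and the convex function $K_W$ is positive at $0$ and vanishes for very negative $\xi$. It therefore has a subgradient $c>0$ at $0$, and $c\alpha$ attains the bound.

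*A consequence of either (a) or (b).* For any $Y\in L^\infty$, the single asset $Y-E(Y)$ is a market in which the zero portfolio is $F$-optimal. Under (b), the market $X=0$ shows that $\psi(0)=0$. Either hypothesis thus gives $V(Y)\le E(Y)$.

It follows that $A(Y)=B(Y)=0$ when $E(Y)\le0$. If $Y\in\mathcal O$ and $E(Y)>0$, then $Y$ is a market with

$$\hat F_Y=A(Y),\qquad \hat V_Y=B(Y).$$

In particular, $B$ is finite on $\mathcal O$.

*(b) implies (c).* By the preceding paragraph, $B=\psi\circ A$ on $\mathcal O$. Lemma 6(iv) and monotonicity of $B$ show that $\psi$ is nondecreasing. Lemma 8 then shows that $\psi$ is admissible and that $V=V_{u,\psi}$.

*(a) implies (b).* Under (a), each $F$-optimal payoff $W$ satisfies $\hat F_X=A(W)$ and $\hat V_X=B(W)$. It therefore suffices to prove that

$$Y_0,Y_1\in\mathcal O,\quad A(Y_0)=A(Y_1)=k\quad\Longrightarrow\quad B(Y_0)=B(Y_1),$$

with common value $0$ when $k=0$. If $k=0$, then either $E(Y_i)\le0$ or the zero portfolio is $F$-optimal in the market $Y_i$. In both cases $B(Y_i)=0$. From now on let $k>0$.

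*Step 1.* Suppose there is an event $S$ of positive probability on which $Y_0<0$, $Y_1<0$, and $Y_1$ is not almost surely an affine function of $Y_0$. For $\theta\in[0,1]$ put

$$r(\theta)=\rho_k\bigl((1-\theta)Y_0+\theta Y_1\bigr),\qquad Y_\theta=(1-\theta)Y_0+\theta Y_1-r(\theta).$$

By Lemma 7, $r$ is concave and Lipschitz with $r(0)=r(1)=0$, so $r\ge0$. Hence $Y_\theta<0$ on $S$, and $A(Y_\theta)=k$. By Lemma 8, $\varphi(\theta)=B(Y_\theta)$ is Lipschitz.

Fix $\theta\in(0,1)$ at which $r$ and $\varphi$ are differentiable, and put $D=Y_1-Y_0-r'(\theta)$. For small $|\delta|$,

$$0\le Y_{\theta+\delta}-(Y_\theta+\delta D)=r(\theta)+\delta r'(\theta)-r(\theta+\delta)=o(\delta). \tag{A.3}$$

Thus $A(Y_\theta+\delta D)\le k$. Take $t\in T(Y_\theta)$, which is positive. The concave function $(\lambda,\mu)\mapsto F(\lambda Y_\theta+\mu D)$ then has a local, and hence global, maximum at $(t,0)$.

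We check that $(Y_\theta,D)$ is a market. Let $N\ge0$ lie in its span. Since $F(tY_\theta+N)\le F(tY_\theta)$ and $Y_\theta<0$ on $S$, we must have $N=0$ on $S$. Put $r_i=r(\theta)+(i-\theta)r'(\theta)$ for $i=0,1$; these numbers are nonnegative by concavity. Both $Y_\theta$ and $D$ are linear combinations of $Y_0-r_0$ and $Y_1-r_1$, so

$$N=\lambda_0(Y_0-r_0)+\lambda_1(Y_1-r_1).$$

The assumption on $S$ forces $\lambda_1=0$. Then $\lambda_0=0$, because $Y_0-r_0<0$ on $S$. Hence $N=0$.

Applying (a) in this market gives $B(Y_\theta+\delta D)\le B(Y_\theta)$. By (A.3) and Lemma 8, $\varphi(\theta+\delta)\le\varphi(\theta)+o(\delta)$ for both signs of $\delta$. So $\varphi'=0$ almost everywhere, and $B(Y_0)=B(Y_1)$.

*Step 2.* In general, use nonatomicity to choose disjoint events $S_i\subseteq\{Y_i<0\}$, $i=0,1$, of small positive probability. Construct $G$ as in the proof of Lemma 6(iv), with exceptional event $S_0\cup S_1$. Since $L^\infty(S_i)$ is infinite dimensional, $G$ can be chosen not to be an affine function of $Y_i$ on $S_i$. Take $x>0$ with $A(G-x)=k$. Step 1 applies to both pairs $(Y_i,G-x)$, and so $B(Y_0)=B(G-x)=B(Y_1)$. □

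**Proof of Lemma 9.** Put $x_t=e^{st}x+\ell_s(t)$, so that $dx_t/dt=1+sx_t=e^{st}(1+sx)$.

If $x\in\operatorname{dom}u\setminus I$, then either $x_t=x$ for all $t$, or $x_t$ remains in the satiation region. Equality holds in both cases.

If $x\in I$, then $x_t\in I$. The function $G(t)=u(x_t)$ satisfies $G'(t)=p(x_t)$ and, by (R), $G''\ge(s-R)G'$. Thus $G'(t)\ge p(x)e^{(s-R)t}$ for $t\ge0$, with the reverse inequality for $t\le0$. Integrate from $0$ to $t$. □

**Proof of Theorem 2.** (i) Let $W$ be an $F$-optimal payoff, and put $k=\hat F_X$ and $y=E(p(W))$. Lemma 9 with $t=1$ shows that $y<\infty$.

The indirect utility $U(x)=\sup_\alpha F(x+\alpha X)$ is concave, majorizes $u$, and satisfies $U(0)=k$. It is therefore finite near $0$. By Lemma 9,

$$U(\ell_s(t))\ge k+y\,\ell_{s-R}(t),\qquad t\in\mathbb R.$$

Hence $y$ is the only supergradient of $U$ at $0$. In particular $y$ does not depend on $W$, and

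$$u(x)\le U(x)\le k+yx. \tag{A.4}$$

This gives $y\ge m_0(k)$.

(ii) Keep the same notation. For $\xi=\ell_{-s}(t)$ we have $e^{st}(W+\xi)=e^{st}W+\ell_s(t)$. Lemma 9 thus gives, for $\xi$ near $0$,

$$A(W+\xi)\ge q(\xi),\qquad\text{where } q(\ell_{-s}(t))=k+y\,\ell_{s-R}(t). \tag{A.5}$$

The function $q$ is smooth, with $q(0)=k$, $q'(0)=y$ and $q''(0)=(2s-R)y$.

*Admissibility.* Fix $Y\in L^\infty$. By Lemma 6, $K(x)=\psi(A(Y+x))$ is continuous on $(-\infty,-\operatorname{ess\,inf}Y)$. We show that at each point $x_0$ it is locally touched from below by a $C^2$ function whose second derivative at $x_0$ is nonnegative.

If $A(Y+x_0)=0$, use the zero function. Otherwise take $t_0\in T(Y+x_0)$ and put $W=t_0(Y+x_0)$. Since $W\in\mathcal O$ and $E(W)>0$, the single asset $W$ is a market in which $W$ itself is optimal. By (A.5), the function $x\mapsto\psi(q(t_0(x-x_0)))$ touches $K$ from below at $x_0$. Moreover,

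$$(\psi\circ q)''(0)=y\bigl(y\psi''(k)-(R-2s)\psi'(k)\bigr)\ge0,$$

by (2.2) and $y\ge m(k)$.

If $K$ were not convex, then for some $\varepsilon>0$ the function $K(x)+\varepsilon x^2$, minus a suitable affine function, would have an interior local maximum. A $C^2$ function touching $K$ from below at that point would have second derivative at most $-2\varepsilon$. This is a contradiction, so $\psi$ is admissible. Theorem 1 gives the value formula.

*Optimal portfolios.* Fix a market and put $c=\psi'(k)y>0$. Let $W$ be an $F$-optimal payoff. If $W=0$, then $k=0$ and $cW$ is $V$-optimal. Otherwise (A.5) shows that $\psi\circ q$ touches the convex function $K_W$ from below at $0$; if $k=0$, extend $\psi$ to the left with slope $\psi'(0)$ for this purpose. Hence $c\in\partial K_W(0)$, and $cW$ is $V$-optimal by (A.2).

Conversely, let $Y=\beta X$ be $V$-optimal. If $Y=0$, then $k=0$ and $\beta/c$ is $F$-optimal. Otherwise (A.1) and strict monotonicity of $\psi$ give $A(Y)=k$, and (A.2) gives $1\in\partial K_Y(0)$. For small $|\xi|$, choose $t_\xi\in T(Y+\xi)$. By (A.4),

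$$\psi(k)+\xi\le\psi(A(Y+\xi))\le\psi(k+y\,t_\xi\,\xi).$$

Subtract $\psi(k)$, divide by $\xi$, and let $\xi$ tend to $0$ from each side. Lemma 6(ii) yields

$$c\min T(Y)\le1\le c\max T(Y).$$

Thus $1/c\in T(Y)$, so $F(Y/c)=k$ and $\beta/c$ is $F$-optimal. □

**Proof of Theorem 3.** Rescaling (1.1) shows that (c) implies (a), and (a) clearly implies (b). Assume (b). Let $h$ and $g$ be the kernels of $u$ and $f$. Neither is affine on $(0,\infty)$.

For $y>0$, let $\Delta_y$ be the set of $z>0$ at which both $g'(z)$ and $h'(yz)$ exist. Its complement in $(0,\infty)$ is countable. Let $\Gamma_y\subseteq\mathbb R^2$ be the convex cone generated by the vectors

$$v_y(z)=\bigl(1-1/z,\ h'(yz)\bigr),\qquad z\in\Delta_y.$$

*Step 1.* We claim that, if $\Gamma_y$ is a linear subspace, there are $c>0$ and $d\in\mathbb R$ with

$$h'(yz)=c\,g'(z)+d,\qquad z\in\Delta_y. \tag{A.6}$$

Take $z_1,z_2,z_3\in\Delta_y$. By Carathéodory's theorem for cones, $-\sum_iv_y(z_i)$ is a nonnegative combination of at most two generators. Hence there is a probability $\pi$ on at most five points of $\Delta_y$, charging each $z_i$, with $\sum_z\pi(z)v_y(z)=0$.

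The numbers $\pi(z)/z$ sum to one. Let $Z$ take the value $z$ with probability $\pi(z)/z$, and put

$$W=-h'(yZ),\qquad Y=E(Zg'(Z))-g'(Z).$$

Then $Z>0$, $E(Z)=1$ and $E(ZW)=E(ZY)=0$. So $(W,Y)$ is a market with two assets and at most five states.

For any payoff $N$ in this market and any $\eta\in\mathbb R$, Fenchel's inequality gives

$$F(N)\le E(h(yZ)),\qquad \eta+E(f(N-\eta))\le E(g(Z)).$$

Equality holds in the first exactly when $N=W$. It holds in the second exactly when $N-\eta=-g'(Z)$, which forces $N=Y$ because $E(ZN)=0$. In view of Theorem 5(i), $W$ and $Y$ are the unique optimal payoffs for the two criteria.

By (b), they are linearly dependent. Hence the three points $(g'(z_i),h'(yz_i))$ are collinear. As the $z_i$ were arbitrary, the whole curve $z\mapsto(g'(z),h'(yz))$ lies on a line. Both coordinates are nondecreasing and nonconstant, which proves (A.6).

*Step 2.* Let $C_+$ be the set of $y>0$ for which some $\lambda\in\mathbb R$ satisfies

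$$h'(yz)\ge\lambda(1-1/z)\quad\text{for almost all } z>0.$$

Define $C_-$ by the reverse inequality. A convex cone other than $\mathbb R^2$ lies in a closed half-plane, and $1-1/z$ takes both signs. Therefore $\Gamma_y=\mathbb R^2$ whenever $y\notin C_+\cup C_-$.

Both sets are closed in $(0,\infty)$. Indeed, let $y_j\to y>0$ within one of them. The inequalities for $z\in[1/3,1/2]$ and $z\in[2,3]$ bound the associated $\lambda_j$. We can then pass to the limit along a subsequence, because $h'$ is continuous almost everywhere.

Neither set is all of $(0,\infty)$. Letting $z\to1$ shows that $h'_+(y)\ge0$ on $C_+$ and $h'_-(y)\le0$ on $C_-$. The first fails for small $y$, and the second fails for large $y$.

*Step 3.* Suppose $y\in C_+\cap C_-$. Comparing the two inequalities for $z>1$ and $z<1$ shows that their constants $\lambda$ agree. Hence $h'(yz)=\lambda(1-1/z)$ for all $z>0$, with $\lambda>0$. Now $\Gamma_y$ is a line, so (A.6) holds. Both $h''$ and $g''$ are then positive multiples of $z^{-2}$.

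Suppose instead that $C_+\cap C_-=\emptyset$. By connectedness of $(0,\infty)$, the complement of $C_+\cup C_-$ is a nonempty open set. Fix $y_0$ in it. Applying (A.6) at $y_0$ and at $ty_0$ gives, for all $t$ near $1$,

$$g'(tz)=c(t)g'(z)+d(t)\quad\text{for almost all } z,\qquad c(t)>0.$$

The numbers $t$ with this property form a multiplicative group, which must therefore be all of $(0,\infty)$.

The nonzero Radon measure $\mu=g''$ thus satisfies $\mu(tS)=c(t)\mu(S)$ for Borel sets $S$. The function $c$ is multiplicative. It is also continuous, as one sees by integrating a continuous test function with compact support. So $c(t)=t^{-\kappa}$ for some $\kappa\in\mathbb R$. The measure $z^\kappa\mu(dz)$ is then invariant under dilations, and hence is a multiple of $dz/z$.

In both cases, using (A.6), we obtain $g''(z)=\tau z^{-1-\kappa}$ and $h''(z)=\sigma z^{-1-\kappa}$ with $\sigma,\tau>0$. Both kernels attain their minimum value $0$ at $1$. The same is true of the kernel of $u_\kappa$, whose second derivative is $z^{-1-\kappa}$. Conjugation gives (c). □

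**Proof of Lemma 10.** Fix $z>0$ and put $w=e^{-t}z$. The locally Lipschitz function $H(t)=e^{(1-\kappa)t}g(w)$ satisfies, almost everywhere,

$$H'(t)=e^{(1-\kappa)t}\bigl((1-\kappa)g(w)-wg'(w)\bigr).$$

By (2.4), this is at least $e^{(1-\kappa)t}(1-w)$ if $\kappa=a$, and at most that quantity if $\kappa=b$. In both cases of the lemma, integration gives

$$H(t)\ge g(z)+\ell_{1-\kappa}(t)-z\,\ell_{-\kappa}(t).$$

Multiplying by $e^{(\kappa-1)t}$ and rearranging yields

$$g(w)+w\bigl(e^{\kappa t}x+\ell_\kappa(t)\bigr)\ge e^{(\kappa-1)t}\bigl(g(z)+zx\bigr)+\ell_{\kappa-1}(t).$$

Take the infimum over $z>0$. □

**Proof of Theorem 4.** For $j\ge0$ define

$$L_\kappa(t,j)=e^{(\kappa-1)t}j+\ell_{\kappa-1}(t)-\ell_\kappa(t).$$

Then $L_\kappa(0,j)=j$ and

$$\partial_tL_\kappa(t,j)=e^{(\kappa-1)t}\bigl(1+(\kappa-1)j-e^t\bigr). \tag{A.7}$$

If $1+(\kappa-1)j>0$, the maximum over $t$ is attained at $e^t=1+(\kappa-1)j$. This maximum vanishes at $j=0$ and has derivative $(1+(\kappa-1)j)^{\kappa-1}$ in $j$, so it equals $\psi_\kappa(j)$. In all cases, $L_\kappa(t,j)\le\psi_\kappa(j)$.

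*Lower bound.* Suppose $b<1$. Since $g'\le0$ on $(0,1)$, condition (2.4) gives $(1-b)g(z)\le1-z$ there. Letting $z\to0$ yields $(1-b)f(\infty)\le1$. As $0\le k<f(\infty)$, we have $1+(\kappa_*-1)k>0$ in every case.

Define $t$ by $e^t=1+(\kappa_*-1)k$. For each $Y\in\mathcal C$,

$$\Phi_f(e^{\kappa_*t}Y)\ge e^{(\kappa_*-1)t}F(Y)+\ell_{\kappa_*-1}(t)-\ell_{\kappa_*}(t).$$

If $\kappa_*=1$, then $t=0$ and this is immediate. Otherwise either $\kappa_*=a>1$ and $t\ge0$, or $\kappa_*=b<1$ and $t\le0$. The inequality then follows from Lemma 10 with $\eta=-\ell_{\kappa_*}(t)$. Taking the supremum over $Y$ gives the lower bound, and taking $Y=W$ gives the last assertion.

*Upper bound.* Fix $Y\in\mathcal C$ and put

$$U(x)=\sup_{c\ge0}F(x+cY),\qquad j=U(0)\in[0,k],\qquad \Lambda(x)=U(x)-x.$$

The function $U$ is nondecreasing and concave. It majorizes $f$ and is finite at $0$, so it never equals $+\infty$. Since $\Phi_f(Y)\le\sup\Lambda$ and each $\psi_\kappa$ is nondecreasing, it suffices to show that $\Lambda\le\psi_b(j)$ on $[0,\infty)$ and $\Lambda\le\psi_a(j)$ on $(-\infty,0]$.

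The function $U$ inherits the inequality of Lemma 10. Use it with $-t$ in place of $t$, at $x=\ell_\kappa(t)$. This gives

$$\Lambda(\ell_\kappa(t))\le L_\kappa(t,j)\quad\text{if } \kappa=b,\ t\ge0,\ \text{ or } \kappa=a,\ t\le0. \tag{A.8}$$

For $x\ge0$ there are two cases.

- If $b>1$, then $\ell_b$ maps $[0,\infty)$ onto itself, and (A.8) suffices.
- If $b\le1$, then (A.7) and (A.8) give $\Lambda\le\Lambda(0)$ on a right neighbourhood of $0$. By concavity, $\Lambda\le j\le\psi_b(j)$ on $[0,\infty)$.

For $x\le0$ there are three cases.

- If $a\ge1$, the same concavity argument gives $\Lambda\le j\le\psi_a(j)$.
- If $a\le0$, then $\ell_a$ maps $(-\infty,0]$ onto itself, and (A.8) suffices.
- If $0<a<1$, then (A.8) covers $(-1/a,0]$, and monotonicity of $U$ extends the bound to $-1/a$.

It remains to treat $x<-1/a$ in the last case. Here $f(x)=-\infty$. Otherwise, as $t\to\infty$ in Lemma 10, the left side would tend to $-\infty$ and the right side to $1/(1-a)$. Also $\operatorname{ess\,inf}Y\le0$, because $k<f(\infty)$. Hence $U(x)=-\infty$ for all $x<-1/a$. □

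**Proof of Proposition 11.** By (2.4), $wg'(w)=w-1+O(g(w))$ for almost all $w$ near $1$. Local Lipschitz continuity gives $g(w)=O(|w-1|)$. Substituting and integrating gives $g(w)=O((w-1)^2)$. Doing so once more gives

$$g(1+\delta)=\tfrac12\delta^2+O(|\delta|^3).$$

By convexity, $g>0$ away from $1$.

For small $\varepsilon>0$, let $Z$ equal $z$ with probability $\varepsilon$, and $(1-\varepsilon z)/(1-\varepsilon)$ otherwise. The asset $X=1/Z-1$ spans all $Z$-measurable payoffs $N$ with $E(ZN)=0$. Put $H_\varepsilon(\lambda)=E(g(\lambda Z))$. For each $\theta\in\mathbb R$,

$$\frac{H_\varepsilon(1+\varepsilon\theta)-H_\varepsilon(1)}{\varepsilon^2}\longrightarrow\theta\bigl(zg'(z)-z+1\bigr)+\frac{\theta^2}{2}=\theta(1-\kappa(z))g(z)+\frac{\theta^2}{2}.$$

These are convex functions of $\theta$ with a coercive limit. Their minima are therefore attained for small $\varepsilon$, and converge to $-\frac12(1-\kappa(z))^2g(z)^2$.

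Fenchel's inequality gives $\hat\Phi\le H_\varepsilon(1)$ and $\hat F\le\min_{\lambda>0}H_\varepsilon(\lambda)$. The first bound is attained by $E(Z\zeta)-\zeta$, for any $Z$-measurable $\zeta\in\partial g(Z)$. At a minimizing $\lambda$, the first-order condition supplies a $Z$-measurable $\zeta\in\partial g(\lambda Z)$ with $E(Z\zeta)=0$, and $-\zeta$ attains the second bound. Hence

$$\hat\Phi-\hat F=\tfrac12\varepsilon^2(1-\kappa(z))^2g(z)^2+o(\varepsilon^2),\qquad \hat F=\varepsilon g(z)+O(\varepsilon^2).\qquad\square$$
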